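# When Is the Hybrid Step Needed? Sharp Criteria for Linear Inverse Problems with Shift-Invariant Convex and Fixed Point Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the consistent split feasibility problem $x\in C$, $Ax=b$ with additional fixed point constraints, in $L^2$ of a torus or a Euclidean space. The set $C$ is shift-invariant and the nonexpansive mappings commute with shifts. If $A$ smooths by exactly $s\le2$ derivatives, the CQ and extragradient iterations converge in norm without a hybrid step. For periodic convolutions with multiplier of size $\langle\xi\rangle^{-2}/L(\langle\xi\rangle)$, where $L\ge e$ is nondecreasing, we find the exact borderline. Norm convergence holds for all such constraints if and only if $\int^\infty dt/(tL(t))=\infty$. Without fixed point constraints, relaxation and Tikhonov terms, the criterion is $\int^\infty dt/(t\log^2L(t))=\infty$. For convolutions of order $s<2$, the CQ iteration with constant step at most $\|A\|^{-2}$ is order optimal under the discrepancy principle when the solution and the starting point have smoothness $r<\min\{1,2-s\}$. On the torus, its worst-case convergence exponent for exact data is $\min\{r,1,2-s\}/(2s)$.**

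***Index Terms*—Split feasibility problem, Fixed point problems, CQ method, Extragradient method, Strong convergence, Iterative regularization**

## I. Introduction

Let $H$ and $H_2$ be real Hilbert spaces and let $A:H\to H_2$ be bounded and linear. Given closed convex sets $C\subset H$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. This paper concerns the case $Q=\{b\}$, combined with nonexpansive mappings $S_i:C\to C$:
$$x\in C\cap\bigcap_iFix(S_i),\qquad Ax=b.\tag{1}$$
Put $f(x)=\frac12\|Ax-b\|^2$ and $f_\alpha=f+\frac\alpha2\|\cdot\|^2$.

In 1992, Eicke [2] proved weak convergence of the projected Landweber iteration
$$x_{n+1}=P_C(x_n-\lambda\nabla fx_n),\tag{2}$$
which is Byrne's CQ algorithm [3] for $Q=\{b\}$. Building on Korpelevich [4], Ceng, Ansari and Yao [5] obtained weak convergence of
$$\begin{cases}y_n=P_C(x_n-\lambda_n\nabla f_{\alpha_n}x_n),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)SP_C(x_n-\lambda_n\nabla f_{\alpha_n}y_n).\end{cases}\tag{3}$$

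In 2014, Deepho, Kumam and Kumam [6] replaced $S$ by the $W$-mappings of an infinite family and added a hybrid step $x_{n+1}=P_{C_{n+1}}x_0$. This gives strong convergence, but $C_{n+1}$ acquires a new constraint at every iteration.

Some modification is needed in general. This is shown by the examples of Genel and Lindenstrauss [7] and Hundal [8], and by the recent ones of Bauschke and Tung [9], [10] for averaged and accelerated iterations. Unmodified iterations are known to converge strongly for odd mappings [11], for $\ell^1$-balls [12], and under regularity assumptions [13]. The survey [14] records how restrictive the available conditions for (2) are, even for the positive cone. The regularization theory of plug-and-play methods in [15] treats fixed points of a parametrized family of denoisers, rather than early stopping with a fixed one.

These results leave open whether the hybrid step is needed for the imaging problems that motivate (1). Many constraints used there do not depend on the position of the image. Examples are positivity, total variation and $L^p$ bounds, and nonexpansive convolutional denoisers. We use this symmetry alone, and the solution need not be symmetric. The results are as follows.

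1. For operators of order $s\le2$, the hybrid step can be omitted, provided the Tikhonov parameters are summable (Theorem 8).
2. For periodic convolutions beyond order two, strong convergence is decided by an integral test. The test depends on whether fixed point constraints are present (Theorems 8 and 9).
3. For convolutions of order $s<2$, the constant-step CQ iteration has optimal rates for smoothness below $\min\{1,2-s\}$. On the torus, its rate for exact data saturates at that value (Theorems 10 and 11).

Several ideas are borrowed. Controlling a modulus of continuity by a contraction that commutes with shifts is classical for conservation laws; see [16]. Our counterexamples use a chain of quarter circles as in [8], a Kirszbraun extension as in [7], and a curve with Gaussian inner products as in [9], [10]. The new task is to make these examples shift-invariant for a prescribed operator, with no loss in the threshold. The treatment of the discrepancy principle follows the usual pattern [17].

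## II. Preliminaries

From now on $H=L^2(G)$, where $G=\mathbb R^d$ or $G=\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, the latter with normalized measure. We write $\tau_hx=x(\cdot-h)$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The Fourier transform is unitary, and integrals in $\xi$ are sums on the torus. The letters $c,c'$ denote positive constants that may change from line to line.

Fix $x^\dagger\in H$ and put $b=Ax^\dagger$ and $K=A^*A$. Then $\nabla f_\alpha x=K(x-x^\dagger)+\alpha x$.

**Definition 1.** A set $C$ is *admissible* if it is closed and convex, contains $x^\dagger$, and satisfies $\tau_hC=C$ for all $h$. A mapping $W:C\to C$ is *admissible* if it is nonexpansive, fixes $x^\dagger$, and commutes with all $\tau_h$.

Compositions and convex combinations of admissible mappings are admissible. In particular, so are the $W$-mappings of [6] generated by admissible $S_i$.

**Definition 2.** Let $s>0$ and let $L:[1,\infty)\to[e,\infty)$ be nondecreasing.

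(i) $A$ has *type* $(s,L)$ if, for all $u\in H$,
$$c\int\frac{|\hat u(\xi)|^2\,d\xi}{\langle\xi\rangle^{2s}L(\langle\xi\rangle)^2}\le\|Au\|^2\le c'\int\frac{|\hat u(\xi)|^2\,d\xi}{\langle\xi\rangle^{2s}}.$$
It has *order* $s$ if this holds with constant $L$.

(ii) $A$ is of *convolution type* if $K$ is a Fourier multiplier $\kappa(\xi)$.

(iii) $A$ is *$L$-critical* if $G=\mathbb T^d$ and $A$ is of convolution type with $\kappa(\xi)\asymp\langle\xi\rangle^{-4}L(\langle\xi\rangle)^{-2}$.

An $L$-critical operator has type $(2,L)$. An operator of type $(s,L)$ is injective, so $x^\dagger$ is the only solution of $Ax=b$.

For example, inverses of second order elliptic operators with smooth coefficients on $\mathbb T^d$ have order $2$. The Radon transform on $\mathbb R^d$ becomes bounded when its data are filtered by $(|\sigma|/\langle\sigma\rangle)^{(d-1)/2}$, which damps low frequencies $\sigma$. By the Fourier slice theorem [18], it is then of convolution type and has order $(d-1)/2$.

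For admissible $C$ and $W_n$, and $x_0\in C$, we study
$$x_{n+1}=\beta_nx_n+(1-\beta_n)W_nP_C(x_n-\lambda_n\nabla f_{\alpha_n}y_n).\tag{4}$$
We always assume $\alpha_n\ge0$, $\sum\alpha_n<\infty$, $\beta_n\ge0$, $\sup\beta_n<1$, $\inf\lambda_n>0$, and one of the following:

- (CQ) $y_n=x_n$ and $\sup\lambda_n<2/\|A\|^2$;
- (EG) $y_n=P_C(x_n-\lambda_n\nabla f_{\alpha_n}x_n)$ and $\sup\lambda_n<1/\|A\|^2$.

We call (4) *plain* if $\alpha_n=\beta_n=0$ and $W_n=I$. Put
$$u_n=x_n-x^\dagger,\qquad v_n=y_n-x^\dagger,\qquad\rho_n=\max\{\|Au_n\|,\|Av_n\|\}.$$

**Lemma 3.** *The sequences $\{x_n\}$ and $\{y_n\}$ are bounded, $\lim\|u_n\|$ exists, and $\sum\rho_n^2<\infty$. For plain iterations, also $n\|Au_n\|^2\to0$ and $\sum(n+1)\|x_{n+1}-x_n\|^2<\infty$.*

*Proof:* Drop the index $n$ and put $F=\nabla f_\alpha$ and $t=P_C(x-\lambda Fy)$. In case (CQ), $\|t-x^\dagger\|\le\|u-\lambda Ku\|+\lambda\alpha\|x\|$, so
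$$\|t-x^\dagger\|^2\le\|u\|^2-\lambda(2-\lambda\|A\|^2)\|Au\|^2+c\alpha(1+\|u\|^2).$$
In case (EG), the projection inequalities for $t$ and $y$ give
$$\begin{aligned}\|t-x^\dagger\|^2&\le\|u\|^2-2\lambda\langle Fy,v\rangle-\|x-y\|^2-\|y-t\|^2+2\lambda\langle Fx-Fy,t-y\rangle\\&\le\|u\|^2-2\lambda\|Av\|^2-\big(1-\lambda^2(\|A\|^2+\alpha)^2\big)\|x-y\|^2+\tfrac12\lambda\alpha\|x^\dagger\|^2.\end{aligned}$$
In both cases, for large $n$,
$$\|u_{n+1}\|^2\le(1+c\alpha_n)\|u_n\|^2+c\alpha_n-c'\big(\|Av_n\|^2+\|x_n-y_n\|^2\big).$$
Since $\sum\alpha_n<\infty$, the first three assertions follow.

Now let the iteration be plain. Put $B=I-\lambda K$, $p=y-x$ and $q=t-x$. Then
$$\lambda(f(t)-f(x))=\lambda\langle Ku,q\rangle+\tfrac\lambda2\langle Kq,q\rangle.$$
In case (CQ), $\lambda\langle Ku,q\rangle\le-\|q\|^2$. In case (EG), we have $\lambda\langle Ku,p\rangle\le-\|p\|^2$ and $\langle\lambda K(u+p)+q,p-q\rangle\ge0$. Hence in that case
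$$\lambda(f(t)-f(x))\le-\langle Bp,p\rangle+\langle Bp,q\rangle-\langle Bq,q\rangle\le-\tfrac12\langle Bq,q\rangle.$$
Thus $f(x_n)-f(x_{n+1})\ge c\|x_{n+1}-x_n\|^2$ in both cases. The sequence $f(x_n)$ is nonincreasing and summable, which gives the remaining assertions. ∎

For $N\ge1$, let $\Pi_N$ be the projection onto the frequencies $|\xi|\le N$. Let $\Psi_N$ be the multiplier $1-e^{-|\xi|^2/N^2}$, and put $|x|_N^2=\langle\Psi_Nx,x\rangle$. Then $|x|_N\le\|x\|$, and $|x|_N\to0$ as $N\to\infty$.

**Lemma 4.** *(i) For admissible $C$ and $W$, we have $|WP_Cx|_N\le|x|_N$ for all $x\in H$.*

*(ii) If $A$ has type $(s,L)$, then*
$$\|u-\Pi_Nu\|^2\le2|u|_N^2,\qquad\|\Pi_Nu\|\le cN^sL(2N)\|Au\|.\tag{5}$$

*Proof:* If $h$ is a centered Gaussian vector with covariance $2N^{-2}I$, then $|x|_N^2=\frac12\mathbb E\|x-\tau_hx\|^2$. The mapping $WP_C$ is nonexpansive and commutes with shifts, so (i) follows. Part (ii) follows from Plancherel's theorem. ∎

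**Lemma 5.** *If $A$ has type $(s,L)$ with $s\le2$, then there is $c_1$ such that, for all $n\ge m$ and $N\ge1$,*
$$|x_n|_N^2\le|x_m|_N^2+c_1N^{-s}\sum_{k=m}^{n-1}\rho_k+c_1\sum_{k\ge m}\alpha_k.\tag{6}$$

*Proof:* Since $s\le2$,
$$1-e^{-|\xi|^2/N^2}\le\min\{1,|\xi|^2/N^2\}\le|\xi|^s/N^s.$$
Hence $\|A\Psi_N\|\le cN^{-s}$. By boundedness of the iterates,
$$|x_k-\lambda_kKv_k|_N^2-|x_k|_N^2=-\lambda_k\langle Av_k,A\Psi_N(2x_k-\lambda_kKv_k)\rangle\le cN^{-s}\rho_k.$$
The Tikhonov term adds at most $c\alpha_k$. Apply Lemma 4(i) and convexity of $|\cdot|_N^2$, and sum over $k$. ∎

The remaining tools serve the counterexamples. Let $G=\mathbb T^d$ and let $A$ be injective and of convolution type. Put $\varphi_0=1$ and $\varphi_j(\omega)=\sqrt2\cos(j\omega_1)$ for $j\ge1$. These functions are orthonormal, and $K\varphi_j=\kappa_j\varphi_j$ with $\kappa_j>0$.

**Lemma 6.** *If $x=\sum x^j\varphi_j$ and $y=\sum y^j\varphi_j$, then*
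$$\langle x,y-\tau_hy\rangle=\sum_jx^jy^j(1-\cos jh_1).$$
*Moreover, $0\le1-\cos jt\le j^2(1-\cos t)$ for all real $t$.*

*Proof:* Use orthogonality, $\langle\varphi_j,\tau_h\varphi_j\rangle=\cos jh_1$, and $|\sin(jt/2)|\le j|\sin(t/2)|$. ∎

Choose integers $4\le M_0\le M_1\le\cdots$ and $2\le N_0<N_1<\cdots$. Put $e_k=\varphi_{N_k}$, $i_{-1}=i_0=0$ and $i_{k+1}=i_k+M_k$ for $k\ge0$. The indices $i_k\le i<i_{k+1}$ form *block* $k$. For such $i$ let
$$\theta_i=\frac\pi{2M_k},\qquad q_i=\cos((i-i_k)\theta_i)\,e_k+\sin((i-i_k)\theta_i)\,e_{k+1}.$$
Put $w_i=\theta_{i+1}^2$ if $i$ is first or last in its block, and $w_i=1$ otherwise.

**Proposition 7.** *Suppose that $0<R_i\le1$ and $a_i>0$ satisfy the following for every $k$ and every $i$ in block $k$, where $\eta_i=w_iR_{i+1}/(50R_i)$:*

(i) $3\theta_i^2\le1-R_{i+1}/R_i\le8\theta_i^2$;

(ii) $a_{i+1}\le\eta_ia_i/100$ *and* $20a_i\le\theta_{i+1}R_{i+1}$;

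(iii) $2\kappa_{N_l}R_i^2\le\kappa_1a_{i+2}^2$ *for all* $l\ge k$;

(iv) $20N_{k+2}^2a_iR_{i_{k-1}}\le\theta_iR_i$.

*Let $x^\dagger=\varphi_1$. Then there are a bounded admissible set $C$ and a trigonometric polynomial $x_0\in C$ with the following property. For every plain iteration and every $n$, there is $m\ge0$ such that $\|u_n\|\ge R_{m+1}$ and, if $m\ge1$,*
$$n\ge\frac{\theta_{m-1}^2R_{m-1}^2}{20a_{m-1}^2}.\tag{7}$$

*Proof:* Put
$$p_i=R_iq_i,\quad U_i=-a_i\varphi_1+p_i,\quad\delta_i=p_{i+1}-p_i,\quad D_i=U_{i+1}-U_i,$$
and let $a_\infty=0$ and $p_\infty=U_\infty=0$. Define
$$C=\overline{\operatorname{conv}}\{\tau_h(x^\dagger+U_j):h\in\mathbb T^d,\ 0\le j\le\infty\},\qquad x_0=x^\dagger+U_0.$$
We call $[U_m,U_{m+1})$ *edge* $m$, and we show that $u_n$ never leaves the edges.

By (i), $\theta_iR_i/2\le\|\delta_i\|\le5\theta_iR_i$. Put $\gamma_i=a_i/\|\delta_i\|$. Since $w_i\theta_i\le\theta_{i+1}$, condition (ii) gives
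$$a_i\le\tfrac1{10}\min\{\|\delta_i\|,\|\delta_{i+1}\|\},\qquad\gamma_{i+1}\le\gamma_i/500.\tag{8}$$

**Step 1.** For $l\in\{i-1,i\}$, $l\ge0$, and $i+2\le j\le\infty$, we claim that
$$\langle\delta_l,p_j-p_{i+1}\rangle\ge\eta_i\|\delta_l\|\|\delta_i\|.\tag{9}$$

Let $i$ be in block $k$ and write $\theta=\theta_i\le\pi/8$. Let $t$ be the forward unit tangent at $q_{i+1}$ to the arc from $e_k$ to $e_{k+1}$. Up to a multiple of $e_{k-1}$, which does not affect the left side of (9), we have $\delta_l=-Xq_{i+1}+Yt$. There are three cases.

- If $l=i$, then $X=R_i\cos\theta-R_{i+1}$ and $Y=R_i\sin\theta$.
- If $l=i-1$ lies in block $k$, then $X=R_l\cos2\theta-R_i\cos\theta$ and $Y=R_l\sin2\theta-R_i\sin\theta$.
- If $l=i-1$ lies in block $k-1$, then $(X,Y)=(R_l\cos\theta_l-R_i)(\cos\theta,\sin\theta)$.

By (i), always $X\ge\theta_l^2R_l$ and $Y\ge0$. In the first two cases $Y\ge\theta R_l/2$.

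Put $P=\langle p_j,q_{i+1}\rangle\in[0,R_{i+2}]$. The left side of (9) equals $X(R_{i+1}-P)+Y\langle p_j,t\rangle$. Since $\langle p_j,t\rangle\ge0$, it is at least $3\theta_l^2\theta_{i+1}^2R_lR_{i+1}$.

If $i$ is neither first nor last in its block, then also $\langle p_j,t\rangle\ge P\tan\theta$. The left side is then at least $\theta^2R_lR_{i+1}/2$.

In all cases it is at least $w_i\theta_l\theta_iR_lR_{i+1}/2=25\eta_i\theta_l\theta_iR_lR_i$. This proves (9).

**Step 2.** We construct a candidate for the projection.

Let $u$ lie on edge $m$, with $m$ in block $k$. Let $v$ lie on edge $m$ or $m+1$, and let $0<\lambda<2/\|A\|^2$. Write $\lambda Kv=-g\varphi_1+z$ with $z\in\operatorname{span}\{e_k,e_{k+1},e_{k+2}\}$. Then $\lambda\kappa_1a_{m+2}\le g\le2a_m$, and (iii) gives
$$2R_m\|z\|\le ga_{m+2},\qquad\|z\|\le g\gamma_m/100.\tag{10}$$
Hence $0<-\langle\lambda Kv,D_l\rangle\le2ga_l$ for $l=m,m+1$.

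Put $\bar\sigma=-\langle\lambda Kv,D_m\rangle/\|D_m\|^2$. If $u+\bar\sigma D_m$ lies on edge $m$, set $i=m$, $\sigma=\bar\sigma$ and $\sigma'=0$. Otherwise set $i=m+1$, define $\sigma\le\bar\sigma$ by $u+\sigma D_m=U_{m+1}$, and put
$$\sigma'=\max\{0,-\langle\lambda Kv+\sigma D_m,D_{m+1}\rangle\}/\|D_{m+1}\|^2.$$

By (9), $\langle D_m,D_{m+1}\rangle\ge\eta_m\|\delta_m\|^2>0$. Therefore
$$\sigma\|\delta_m\|\le2g\gamma_m,\quad\sigma'\|\delta_{m+1}\|\le2g\gamma_{m+1},\quad\sigma\le4\gamma_m^2,\quad\sigma'\le\tfrac1{25}.\tag{11}$$
Thus $u^+=u+\sigma D_m+\sigma'D_{m+1}$ lies on edge $i$. Write
$$\zeta=u^+-u+\lambda Kv=-g'\varphi_1+z+\Delta,\qquad\Delta=\sigma\delta_m+\sigma'\delta_{m+1}.$$
By (8), (10) and (11), we have $0.96g\le g'\le g$ and $\|z+\Delta\|\le3g\gamma_m$.

**Step 3.** We claim that $\langle\zeta,U_j-u^+\rangle\ge0$ for all $j\le\infty$.

For every $l$,
$$\langle\zeta,D_l\rangle\le\|\delta_l\|\big(-0.9g\gamma_l+\|z+\Delta\|\big).\tag{12}$$
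This is negative for $l<m$.

If $\sigma'=0$, then $\langle\zeta,D_m\rangle=(\sigma-\bar\sigma)\|D_m\|^2\le0$. If $\sigma'>0$, then
$$\sigma\eta_m\|\delta_m\|^2\le2ga_{m+1}\le\eta_mga_m/50.$$
In this case $\|z+\Delta\|\le g\gamma_m/10$, so (12) is negative for $l=m$ too.

Together with the definitions of $\sigma$ and $\sigma'$, this shows that
$$\langle\zeta,D_l\rangle\le0\ \ (l<i),\qquad\langle\zeta,D_i\rangle\ge0,\qquad\langle\zeta,u^+\rangle=\langle\zeta,U_i\rangle.$$
The claim follows for $j\le i+1$.

The inequality $\langle\zeta,D_i\rangle\ge0$ and (10) give $\langle\Delta,\delta_i\rangle\ge ga_i/2$. The vector $\Delta$ is a nonnegative combination of $\delta_{i-1}$ and $\delta_i$. So for $j\ge i+2$, (9), (10) and (ii) yield
$$\langle\zeta,U_j-U_{i+1}\rangle\ge-ga_{i+1}-ga_{m+2}+\eta_iga_i/2>0.$$

**Step 4.** We include the translates.

The vector $p_j$ is orthogonal to $z+\Delta$ if $j<i_{k-1}$. Otherwise its norm is at most $R_{i_{k-1}}$. For $V=x^\dagger+U_j$, Lemma 6 and (iv) therefore give
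$$\langle\zeta,\tau_hV-V\rangle\ge(1-\cos h_1)\big(g'(1-a_j)-3g\gamma_mN_{k+2}^2R_{i_{k-1}}\big)\ge0.$$
By Step 3, $\langle\zeta,y-x^\dagger-u^+\rangle\ge0$ for all $y\in C$. That is,
$$P_C(x^\dagger+u-\lambda Kv)=x^\dagger+u^+.$$

Apply this with $u=v=u_n$, and in case (EG) once more with $u=u_n$ and $v=v_n$. By induction, every $u_n$ lies on an edge. On edge $m$ we have $\|u_n\|\ge\langle u_n,q_{m+1}\rangle\ge R_{m+1}$.

By (11), edge $m-1$ is entered within the first $1/25$ of its length, and each step covers at most the fraction $4\gamma_{m-1}^2$ of it. Crossing it takes at least $1/(5\gamma_{m-1}^2)$ steps, which gives (7). ∎

## III. Main results

**Theorem 8.** *Consider the condition*
$$\int_1^\infty\frac{dt}{t\,L(t)}=\infty.\tag{13}$$

*(a) Let $A$ have type $(s,L)$ with $s\le2$, and assume (13). Then (4) converges strongly to $x^\dagger$ for all admissible $C$ and $W_n$ and all $x_0\in C$. In particular, this holds for every operator of order $s\le2$.*

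*(b) Let $A$ be $L$-critical, let (13) fail, and let $0<\lambda\le\|A\|^{-2}$. For $x^\dagger=\varphi_1$ and $C=H$, there are an admissible mapping $S$ and a starting point such that $x_{n+1}=S(x_n-\lambda\nabla fx_n)$ does not converge strongly.*

*Proof:* **Step 1.** We prove (a).

Suppose that $\ell=\lim\|u_n\|>0$, and put $\eta=\ell^2/64$. Choose $m$ such that $c_1\sum_{k\ge m}\alpha_k\le\eta$ and $\|u_n\|^2\ge\ell^2/2$ for $n\ge m$. Choose $N_*\ge1$ such that $|x_m|_N^2\le\eta$ and $|x^\dagger|_N^2\le\eta$ for $N\ge N_*$. For $n\ge m$, set
$$P_n=N_*^s+\frac{c_1}\eta\sum_{k=m}^{n-1}\rho_k.$$

With $N=P_n^{1/s}$, inequality (6) gives $|x_n|_N^2\le3\eta$, so $|u_n|_N^2\le8\eta$. By (5), $\|\Pi_Nu_n\|\ge\ell/2$ and
$$\rho_n\ge\frac c{P_nL(2P_n^{1/s})}.$$
Since $\rho_n\to0$, it follows that $P_n\to\infty$. Multiplying by $\rho_n=\eta(P_{n+1}-P_n)/c_1$, we get
$$\rho_n^2\ge c\int_{P_n}^{P_{n+1}}\frac{dP}{P\,L(2P^{1/s})}.$$
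By (13), $\sum\rho_n^2=\infty$. This contradicts Lemma 3.

**Step 2.** We choose the frequencies for (b).

For $\sigma\ge0$ define $w(\sigma)>0$ by
$$w(\sigma)^2=e^{-\sigma/2}+\frac12\int_0^\sigma\frac{e^{-(\sigma-t)/2}}{L(e^{t/10})}\,dt.$$
Then $w(\sigma)^2\ge1/L(e^{\sigma/10})$, and consequently $-\frac14\le(\log w)'\le0$. Since (13) fails, $\int_0^\infty w^2<\infty$.

Put $N(\sigma)=\varepsilon e^{\sigma/4}w(\sigma)^{1/2}$, with $\varepsilon>0$ to be fixed below. Then $\frac18\le(\log N)'\le\frac14$. We can therefore choose distinct integers $N_k\ge2$, $k\ge0$, with $N_k=\lceil N(\sqrt k)\rceil$ for all large $k$. For large $k$ we have $N_k\ge e^{\sqrt k/10}$, so $L(N_k)\ge w(\sqrt k)^{-2}$. Hence, for all $k$,
$$\kappa_{N_k}\le c_\varepsilon e^{-\sqrt k}w(\sqrt k)^2.$$

Define the unit vectors
$$q(\sigma)=e^{-\sigma^2/2}\sum_{k\ge0}\frac{\sigma^k}{\sqrt{k!}}\varphi_{N_k},\qquad\langle q(\sigma),q(\sigma')\rangle=e^{-(\sigma-\sigma')^2/2}.$$
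The squared coefficients form the law of a Poisson variable $X$ with mean $\sigma^2$. Differentiation in $\sigma$ multiplies the coefficients by $Y=(X-\sigma^2)/\sigma$. We have $|\sqrt X-\sigma|\le|Y|$. For each fixed real $t$, the moment
$$\mathbb Ee^{tY}=\exp\big(\sigma^2(e^{t/\sigma}-1-t/\sigma)\big)$$
is bounded for $\sigma\ge1$. Thus, for every positive $F$ with $|(\log F)'|\le2$,
$$\mathbb E\big[(1+Y^2)F(\sqrt X)^2\big]\le cF(\sigma)^2,$$
with an absolute constant.

Write $\|x\|_*^2=\sum j^4\langle x,\varphi_j\rangle^2$. For large $\sigma$ we conclude that
$$\|Kq(\sigma)\|\le c_\varepsilon e^{-\sigma}w(\sigma)^2,\qquad\|q(\sigma)\|_*+\|q'(\sigma)\|_*\le cN(\sigma)^2.\tag{14}$$
The last constant is absolute, because the finitely many exceptional frequencies contribute a bounded amount while $N(\sigma)\to\infty$.

**Step 3.** We prescribe $S$ along a sequence.

Put $g=\lambda\kappa_1\in(0,1]$ and $a_n=n^{-1/2}w(\log n)$, so that $\sum a_n^2<\infty$. Define
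$$R_n=\tfrac12+3\sum_{j\ge n}a_j^2,\qquad p_n=R_nq(\log n),$$
$$\tilde x_n=(1-a_n)\varphi_1+p_n,\qquad z_n=(1-(1-g)a_n)\varphi_1+p_n.$$
Let $a_\infty=0$, $p_\infty=0$ and $\tilde x_\infty=z_\infty=x^\dagger$. We use only indices $n\ge n_0$, with $n_0$ so large that (14) applies, $R_n\le1$, $a_n\le\frac12$ and $a_{n+1}-(1-g)a_n\ge ga_n/2$. We claim that
$$\|\tilde x_{n+1}-\tau_h\tilde x_{j+1}\|\le\|z_n-\tau_hz_j\|\qquad(n_0\le n,j\le\infty,\ h\in\mathbb T^d).\tag{15}$$

First let $h=0$. For $n<j<\infty$ put $t=\log(j/n)$. Then
$$\|p_n-p_j\|^2=(R_n-R_j)^2+2R_nR_j(1-e^{-t^2/2}).$$
When both indices increase by one, $R_n-R_j$ and $t$ do not increase, and $2R_nR_j$ drops by at least $3a_n^2$. So $\|p_n-p_j\|^2$ drops by at least
$$a_n^2\min\{1,t^2\}\ge(a_{n+1}-a_{j+1})^2.$$
For $j=\infty$ we have $R_n^2-R_{n+1}^2\ge a_{n+1}^2$. This proves (15) for $h=0$.

For general $h$, use $\|x-\tau_hy\|^2=\|x-y\|^2+2\langle x,y-\tau_hy\rangle$. The product of the $\varphi_1$-coefficients of $z_n,z_j$ exceeds that of $\tilde x_{n+1},\tilde x_{j+1}$ by at least $g(a_n+a_j)/4$. By (14),
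$$\|p_{n+1}-p_n\|_*\le cN(\log n)^2/n=c\varepsilon^2a_n.$$
By Lemma 6 and the Cauchy–Schwarz inequality, the squared right side of (15) exceeds the squared left side by at least
$$2(1-\cos h_1)(g/4-c\varepsilon^2)(a_n+a_j).$$
Fix $\varepsilon$ with $c\varepsilon^2\le g/4$. Then (15) holds.

**Step 4.** We extend $S$ to $H$.

By (15), the assignment $\tau_hz_n\mapsto\tau_h\tilde x_{n+1}$ is well defined and nonexpansive. By Kirszbraun's theorem [19], a nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space. Let $\tilde S$ be such an extension and put
$$Sx=\int_{\mathbb T^d}\tau_{-h}\tilde S\tau_hx\,dh.$$
Then $S$ is admissible and $Sz_n=\tilde x_{n+1}$.

The mapping $T=S(I-\lambda\nabla f)$ is nonexpansive, and $T\tilde x_n=S(z_n-\lambda Kp_n)$. By (14), $\|T\tilde x_n-\tilde x_{n+1}\|\le c_\varepsilon a_n^2$. For large $m$, the orbit $T^n\tilde x_m$ therefore stays within $\frac14$ of $\tilde x_{m+n}$. Its distance from $x^\dagger$ is then always at least $\frac14$. By Lemma 3 and injectivity of $A$, no other limit is possible. ∎

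For projections alone, the borderline is different.

**Theorem 9.** *Consider the condition*
$$\int_1^\infty\frac{dt}{t\,\log^2L(t)}=\infty.\tag{16}$$

*(a) Let $A$ have type $(s,L)$ with $s\le2$, and assume (16). Then every plain iteration converges strongly to $x^\dagger$, for every admissible $C$ and every $x_0\in C$.*

*(b) Let $A$ be $L$-critical and let (16) fail. For $x^\dagger=\varphi_1$, there are a bounded admissible $C$ and a trigonometric polynomial $x_0\in C$ from which no plain iteration, (CQ) or (EG), converges strongly.*

*Proof:* **Step 1.** We prove (a).

Take $N=n^{1/(2s)}$ in (6). By the Cauchy–Schwarz inequality,
$$\limsup_n|x_n|_{n^{1/(2s)}}^2\le c_1\Big(\sum_{k\ge m}\rho_k^2\Big)^{1/2}$$
for every $m$. Hence $|u_n|_{n^{1/(2s)}}\to0$.

Put $n_0=1$, $N_j=n_j^{1/(2s)}$ and $n_{j+1}=\lceil n_jL(2N_j)^2\rceil$. By (5) and Lemma 3,
$$\|u_{n_j}-\Pi_{N_j}u_{n_j}\|\to0,\qquad\|\Pi_{N_j}u_{n_{j+1}}\|\le c\sqrt{n_{j+1}}\,\|Au_{n_{j+1}}\|\to0.$$
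Suppose that $\ell=\lim\|u_n\|>0$. Then $\|x_{n_{j+1}}-x_{n_j}\|^2\to2\ell^2$. With $l_j=\log(n_{j+1}/n_j)$ we also have
$$\|x_{n_{j+1}}-x_{n_j}\|^2\le l_j\sum_{n=n_j}^{n_{j+1}-1}(n+1)\|x_{n+1}-x_n\|^2.$$
Lemma 3 now gives $\sum1/l_j<\infty$. But $l_j\le3\log L(2N_j)$, so
$$\int_{n_j}^{n_{j+1}}\frac{dt}{t\log^2L(2t^{1/(2s)})}\le\frac9{l_j}.$$
Summing over $j$ contradicts (16).

**Step 2.** We choose the block lengths for (b).

Let $Z=10^4$ and $\Lambda(t)=\log_ZL(Z^t)$. Then $\int^\infty\Lambda^{-2}<\infty$ and $\Lambda(t)\to\infty$. Start from $M_{-3}=4$ and a large integer $t_{-3}$, and put
$$t_{k+1}=t_k+M_k,\qquad M_{k+1}=\begin{cases}2M_k&\text{if }248M_k\le\Lambda(t_{k+1}),\\M_k&\text{otherwise.}\end{cases}$$
Then $124M_k\le\Lambda(t_k)$ for all $k$.

The indices at which $M_k$ doubles contribute at most $\frac12$ to $\sum1/M_k$. At every other index,
$$\frac1{M_k}\le\frac{248^2M_k}{\Lambda(t_{k+1})^2}\le248^2\int_{t_k}^{t_{k+1}}\Lambda^{-2}.$$
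So $\sum1/M_k\le1$ if $t_{-3}$ is large.

**Step 3.** We verify the hypotheses of Proposition 7.

Put $N_k=Z^{t_{k-3}}$, $R_0=1$ and $R_{i+1}=(1-3\theta_i^2)R_i$. Then (i) holds and $R_{i+1}\ge R_i/2$. Since $\sum3\theta_i^2\le3\pi^2/4$, we have $R_i\ge e^{-15}$.

Put $a_{i_k}=Z^{-2t_k}$, and put $a_{i+1}=w_ia_i/Z$ when $i$ is not last in its block. The product of the $w_i$ over block $k$ is at least $M_k^{-4}\ge Z^{-M_k}$. Hence $a_{i+1}\le w_ia_i/Z$ also at the last index. This gives the first part of (ii).

For $i$ in block $k$,
$$20N_{k+2}^2a_i\le20Z^{-2M_{k-1}}\le20Z^{-M_k}\le\frac{\pi e^{-15}}{4M_k}\le\theta_{i+1}R_{i+1}.$$
This gives (iv) and the second part of (ii).

Finally, $t_{k+2}-t_{k-3}\le31M_{k-3}\le\Lambda(t_{k-3})/4$. Therefore
$$a_{i+2}^2\ge Z^{-4t_{k+2}}\ge N_k^{-4}L(N_k)^{-1}.$$
For $l\ge k$ we have $\kappa_{N_l}\le cN_k^{-4}L(N_k)^{-2}$. So (iii) holds if $t_{-3}$ is large.

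Proposition 7 yields $\|x_n-x^\dagger\|\ge e^{-15}$ for all $n$. As before, no other limit is possible. ∎

We turn to rates. Smoothness is measured by the norm
$$[x]_r=\sup_{M\ge1}M^r\Big(\int_{\langle\xi\rangle\ge M}|\hat x(\xi)|^2d\xi\Big)^{1/2}$$
of the Besov space $B^r_{2,\infty}$, which contains the Sobolev space $H^r$. We consider
$$x_{n+1}=W_nP_C\big(x_n-\lambda A^*(Ax_n-b)\big),\qquad0<\lambda\le\|A\|^{-2}.\tag{17}$$
For data with $\|b^\delta-b\|\le\delta$, let $x_n^\delta$ be the iterates obtained from $x_0$ with $b^\delta$ in place of $b$. Fix $\mu>2$, and let $n_*$ be the first index with $\|Ax_n^\delta-b^\delta\|\le\mu\delta$.

**Theorem 10.** *Let $A$ be of convolution type and of order $s<2$, and let $0<r<\min\{1,2-s\}$. Let $C$ and $W_n$ be admissible, and let $[x_0]_r\le E$ and $[x^\dagger]_r\le E$. Then (17) satisfies*
$$\|x_n-x^\dagger\|\le cE(n+1)^{-r/(2s)}.$$
*For $0<\delta\le E$, moreover,*
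$$\|x_{n_*}^\delta-x^\dagger\|\le cE^{s/(r+s)}\delta^{r/(r+s)},\qquad n_*\le c(E/\delta)^{2s/(r+s)}.$$
*The constant depends only on $A,s,r,\lambda,\mu$.*

*Proof:* By rescaling we may assume $\lambda=1$ and $\|A\|\le1$. Then $\rho_k=\|Au_k\|$ and
$$\|u_{k+1}\|^2\le\|u_k\|^2-\rho_k^2.\tag{18}$$

**Step 1.** We sharpen (6).

Since $K$ commutes with $\Psi_N$ and $K\le I$, Lemma 4(i) gives
$$|x_{k+1}|_N^2\le|x_k|_N^2-\langle\Psi_NKu_k,u_k\rangle-2\langle\Psi_NKu_k,x^\dagger\rangle.$$
Write $x^\dagger=l_k+h_k$, where $l_k$ contains the frequencies with $\langle\xi\rangle^{2s}\le k+1$. Completing the square, we obtain
$$|x_{k+1}|_N^2\le|x_k|_N^2+\langle\Psi_NKh_k,h_k\rangle+2\rho_k\|A\Psi_Nl_k\|.$$
A frequency $\xi$ occurs in at most $\langle\xi\rangle^{2s}$ of the $h_k$. Hence $\sum_k\langle\Psi_NKh_k,h_k\rangle\le c|x^\dagger|_N^2$.

Summation over dyadic frequency bands gives
$$|x_0|_N+|x^\dagger|_N\le cEN^{-r},\qquad\|A\Psi_Nl_k\|\le cEN^{-2}(k+1)^{(2-s-r)/(2s)}.$$
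The first estimate uses $r<1$, and the second uses $r<2-s$.

Put $B_n=\max_{k\le n}(k+1)^{r/(2s)}\|u_k\|$. For $1\le m\le n$, inequality (18) gives
$$\sum_{m\le k+1<2m}\rho_k\le\sqrt m\,\|u_{m-1}\|\le B_nm^{1/2-r/(2s)}.$$
Summing over dyadic $m$, we conclude that
$$|u_j|_N^2\le cE^2N^{-2r}+cEB_nN^{-2}n^{(1-r)/s}\qquad(j\le n,\ N\ge1).\tag{19}$$

**Step 2.** We show that $B_n\le cE$.

Let $0<\varepsilon<1$ and $n\ge1/\varepsilon$. By (18), some $j$ with $\lfloor n/2\rfloor\le j\le n$ satisfies $\rho_j^2\le cB_n^2n^{-1-r/s}$. Apply (5) and (19) to $u_j$ with $N=(\varepsilon n)^{1/(2s)}$. Since $\|u_n\|\le\|u_j\|$,
$$(n+1)^{r/s}\|u_n\|^2\le c_\varepsilon(E^2+EB_n)+c\varepsilon B_n^2,$$
where $c$ does not depend on $\varepsilon$. This also holds for $n<1/\varepsilon$, because $\|u_n\|\le2E$.

As $B_n$ is nondecreasing, the left side may be replaced by $B_n^2$. Choosing $c\varepsilon\le\frac12$ gives $B_n\le cE$.

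**Step 3.** We treat noisy data.

For $z\in H$ and $e=b^\delta-b$,
$$\|z-A^*(Az-e)\|^2\le\|z\|^2-\|Az\|^2+\delta^2.$$
Taking $z=x_n^\delta-x_n$ shows that $\|x_n^\delta-x_n\|\le\sqrt n\,\delta$. Taking $z=x_n^\delta-x^\dagger$ shows that $\|x_n^\delta-x^\dagger\|^2$ drops by at least $\mu(\mu-2)\delta^2$ at each step with $n<n_*$.

Put $m=\lceil(E/\delta)^{2s/(r+s)}\rceil$ and $N=m^{1/(2s)}$. Then
$$EN^{-r}\asymp\sqrt m\,\delta\asymp E^{s/(r+s)}\delta^{r/(r+s)}.$$

If $n_*\ge m$, then $\|x_m^\delta-x^\dagger\|\le c\sqrt m\,\delta$ by Step 2. The decrease just noted gives $n_*\le cm$ and the asserted error bound.

If $n_*<m$, then (19) gives $|x_{n_*}^\delta-x^\dagger|_N\le c\sqrt m\,\delta$. Also $\|A(x_{n_*}^\delta-x^\dagger)\|\le(\mu+1)\delta$, so (5) gives the error bound. ∎

No reconstruction method improves on the order $\delta^{r/(r+s)}$, already for $C=H$; see [17]. For planar tomography in the model of Section II, the choice $s=r=\frac12$ gives the error $O(\sqrt\delta)$. This smoothness class contains the indicator functions of bounded sets of finite perimeter.

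The next theorem shows that both restrictions on $r$ are needed for the rate with exact data.

**Theorem 11.** *Let $G=\mathbb T^d$, let $A$ be of convolution type and of order $s<2$, and let $r>0$. Fix $\lambda$ as in (17). Let $\mathcal E_n(r)$ be the supremum of $\|x_n-x^\dagger\|$ over all admissible $C$ and $W_n$ and all $x_0,x^\dagger\in C$ with $[x_0]_r\le1$ and $[x^\dagger]_r\le1$. Then*
$$\lim_{n\to\infty}\frac{\log\mathcal E_n(r)}{\log n}=-\frac{\min\{r,1,2-s\}}{2s}.$$
*The same holds if only $W_n=I$ is allowed.*

*Proof:* The upper bound follows from Theorem 10, since $[x]_{r'}\le[x]_r$ for $r'\le r$. We give three lower bounds with $W_n=I$. The iteration is homogeneous in $(C,x_0,x^\dagger)$, so fixed trigonometric polynomials may be used as data after scaling.

**Step 1.** Take $C=H$, $x_0=0$ and $x^\dagger=\langle j\rangle^{-r}\varphi_j$, where $j\asymp n^{1/(2s)}$ and $\lambda\kappa_j\le1/(2n)$. This gives $\mathcal E_n(r)\ge cn^{-r/(2s)}$.

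**Step 2.** We show that $\mathcal E_n(r)\ge cn^{-(2-s)/(2s)}$.

In Proposition 7 take
$$M_k=4,\quad N_k=BZ^{4k},\quad R_i=\varepsilon Z^{-(2-s)i},\quad a_i=\varepsilon Z^{-2(i+1)}.$$
Conditions (i) and (ii) hold for a large integer $Z$. Since $a_{i+2}/R_i=Z^{-6-si}$, condition (iii) then holds for a large integer $B$. Finally, $N_{k+2}^2a_iR_{i_{k-1}}/R_i\le\varepsilon B^2Z^{28}$, so (iv) holds for small $\varepsilon$.

For $n\ge1$, the index $m$ of Proposition 7 satisfies $n\ge cZ^{2sm}$. Therefore
$$\|u_n\|\ge cZ^{-(2-s)m}\ge c'n^{-(2-s)/(2s)}.$$

**Step 3.** We show that $\mathcal E_n(r)\ge cn^{-1/(2s)}$.

Fix $l\ge1$ with $\kappa_l\le\kappa_0/2$. Put $x^\dagger=\varphi_l$, $u_0=(\varphi_0+\varphi_l)/4$ and $\sigma_*=\lambda\kappa_0/24$. Given $n\ge1$, choose an integer $N\ge2$ with
$$N\asymp n^{1/(2s)},\qquad\lambda\kappa_{lN}\le\frac1{2n},\qquad2N^2\sigma_*\ge1.$$
For $0\le\varepsilon\le1$ let
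$$\nu=\varphi_l-\varphi_0-\varepsilon\varphi_{lN},\qquad\mathcal H=\{x:\langle\nu,x-x^\dagger\rangle\le0\}.$$

First run (2) with the half-space $\mathcal H$ in place of $C$. Then $\|u_j\|\le\frac12$ and
$$u_{j+1}=u_j-\lambda Ku_j-\sigma_j\nu,\qquad\sigma_j\ge0,\quad\sigma_0\ge\sigma_*.$$
The coefficients $m_j=\langle u_j,\varphi_{lN}\rangle$ satisfy $m_0=0$ and $m_{j+1}=(1-\lambda\kappa_{lN})m_j+\varepsilon\sigma_j$. Put $\bar m=\max_{j\le n}m_j$. Then $\bar m\ge\varepsilon\sigma_*$ and $m_n\ge\bar m/2$.

The product $\varepsilon\bar m$ is continuous in $\varepsilon$. It vanishes at $\varepsilon=0$ and is at least $\sigma_*$ at $\varepsilon=1$. Choose $\varepsilon$ with $\varepsilon\bar m=1/(2N^2)$. Then $\bar m^2\ge\sigma_*/(2N^2)$, so $\|u_n\|\ge c/N$.

For $x\in\{x^\dagger,x_0,\dots,x_n\}$, Lemma 6 gives
$$\langle\nu,x-\tau_hx\rangle\ge(1-\cos lh_1)\big(\tfrac12-\varepsilon\bar mN^2\big)=0.$$
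All these points therefore lie in the admissible set $C=\bigcap_h\tau_h\mathcal H\subset\mathcal H$. Hence the first $n$ iterates for $C$ and for $\mathcal H$ coincide. ∎

Specializing $L$ in Theorems 8 and 9 gives the following.

**Corollary 12.** *Let $G=\mathbb T^d$ and let $A$ be of convolution type.*

*(i) Let $A$ have order $s$. The plain CQ and extragradient iterations converge strongly for all $x^\dagger$, all admissible $C$ and all $x_0\in C$ if and only if $s\le2$.*

*(ii) Let $\kappa(\xi)\asymp\langle\xi\rangle^{-4}(1+\log\langle\xi\rangle)^{-2p}$ with $p\ge0$. The plain iterations converge strongly for every admissible $C$ and every $p$. All iterations (4) with admissible $C$ and $W_n$ converge strongly if and only if $p\le1$.*

*Proof:* For (i), take $L=e$ if $s\le2$, and $L(t)=et^{s-2}$ if $s>2$. For (ii), take $L(t)=e(1+\log t)^p$. ∎
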